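# MSC-Muon: Multiscale Subspace Compression with Optimal Stochastic Rates in Every Ky Fan Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Shared low-rank subspaces make distributed Muon cheaper to run, but their convergence guarantees depend heavily on the rank. For an $m\times n$ parameter, $N$ workers and rank $r$, AdaSC-Muon bounds the nuclear norm of the gradient by $\mathcal O(nr^{-3/4}\delta)$ to leading order, where $\delta=(\Delta L\sigma^2/(NK))^{1/4}$. Full-rank Muon attains the optimal value $n^{1/4}\delta$, but this bound does not say how the error is distributed over the spectrum. We propose multiscale subspace-compressed Muon (MSC-Muon), which uses the assumptions, rank and correction period of AdaSC-Muon. At its last iterate, the $R$ largest singular values of the gradient sum to $\mathcal O(R^{1/4}\delta)$ to leading order, for all $R$ simultaneously. The $i$th singular value is therefore $\mathcal O(i^{-3/4}\delta)$, independently of the dimensions, rank and compressor. This reduces the leading iteration count of AdaSC-Muon by a factor of order $(n/r)^3$. It also gives a dimension-free leading rate in every Schatten-$p$ norm with $p>4/3$. We prove a matching lower bound for each $R$, and show that the factor $(n/r)^3$ cannot be removed from the AdaSC-Muon theorem by a sharper analysis.

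## 1 Introduction

Muon moves a weight matrix along the polar factor of its momentum (Jordan et al., 2024). EF21-Muon distributes this update using compressed messages and error feedback (Gruntkowska et al., 2026). AdaSC-Muon further confines each update to shared rank-$r$ bases that are refreshed every $T$ iterations (Anonymous, 2026). Its main theorem gives an average expected nuclear gradient norm of $\varepsilon$ after

$$
K=\mathcal O\!\left(\frac{n^4}{r^3}\,\frac{\Delta L\sigma^2}{N\varepsilon^4}\right)+\mathcal O(\varepsilon^{-3})\tag{1}
$$

iterations. Here $\Delta$ is the initial gap, $L$ is the spectral smoothness constant, and $\sigma^2$ is the gradient variance.

At full rank the coefficient in (1) is $n$, which is optimal for the nuclear norm (Zhang & Lin, 2026; Hübler et al., 2026). Even this guarantee leaves room for improvement, because it allows one singular value to carry the entire error. SGD has a dimension-free guarantee in the Frobenius norm, but converting it to the nuclear norm gives the coefficient $n^2$. We ask for one iterate that is optimal in both norms and at every scale between them.

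**Our approach.** Let $\|G\|_{(R)}$ be the Ky Fan norm, the sum of the $R$ largest singular values of $G$. Estimating this norm of the gradient to accuracy $\theta$ takes about $R\sigma^2/(N\theta^2)$ iterations. If the norm exceeds a multiple of $\theta$, a rank-$R$ spectral step lowers the objective by about $\theta^2/L$. With $\theta\propto R^{1/4}$, the decrease per iteration is the same for every $R$. MSC-Muon therefore doubles its batch at a fixed point, examines more singular values as the batch grows, and moves once some scale is too large. Our contributions are the following.

- We prove one last-iterate bound covering all Ky Fan norms, with no logarithmic loss in the leading term (Theorem 1).
- In the nuclear norm, the bound replaces $n^4/r^3$ by $n$ and removes the $\varepsilon^{-3}$ term. For $1<p<2$, it improves polynomially on the Schatten-$p$ guarantee of an uncompressed momentum method designed for that norm (Corollary 1).
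- We prove a lower bound for every Ky Fan norm. With uncompressed messages, it matches Theorem 1 in all parameters (Theorem 2).
- We prove that the leading term of (1) is tight for AdaSC-Muon (Theorem 3).

## 2 Related Work and Preliminaries

### 2.1 Related Work

**Muon and its complexity.** Pethick et al. (2025) and Kovalev (2025) analyze momentum methods based on a linear minimization oracle (LMO) in a general norm. Zhang & Lin (2026) and Hübler et al. (2026) determine the optimal dimension dependence for nuclear-norm stationarity. These upper bounds concern a geometry chosen before the run. We are not aware of an earlier bound that is optimal in all Ky Fan norms at one point, or of the threshold $p=4/3$.

**Low-rank updates.** Dion (Ahn et al., 2025), the Fanion family (Kravatskiy et al., 2025) and Orth-Dion (Nakamori et al., 2026) use low-rank orthogonalized directions. The last two work in a single Ky Fan geometry. Yang et al. (2026) add a residual gradient to a projected Muon step and bound a mixed nuclear and Frobenius measure. He et al. (2024) show that noise can capture a greedily selected subspace, an effect used in one case of Theorem 3.

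**Compression and adaptive sampling.** Our messages are EF21 corrections (Richtárik et al., 2021). Sending several corrections toward one minibatch estimate comes from NEOLITHIC (Huang et al., 2022). Growing the batch until the gradient is distinguishable from noise is also classical (Byrd et al., 2012). Batching, combined with splitting a full step into rank-$r$ pieces, accounts for our improvement in the nuclear norm. The simultaneous guarantee needs two further ingredients: a rank that grows quadratically with the batch, and thresholds that rise when a scale is tested again.

**Lower bounds.** Theorem 2 follows the chain method of Carmon et al. (2020) and the probabilistic disclosure argument of Arjevani et al. (2023). We use matrix-valued links to account for the rank and the period.

### 2.2 Preliminaries

**Problem setup.** The workers minimize $f=\frac1N\sum_{j=1}^Nf_j$ over $\mathbb R^{m\times n}$, where $n\le m$. In one iteration, each worker can evaluate one stochastic gradient at the current model. As in AdaSC-Muon, the exact gradients $\nabla f_j(X^0)$ are sent once and server broadcasts are free. Each worker may send a compressed full-size correction once every $T$ iterations.

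**Matrix notation.** The singular values of $A$ are $s_1(A)\ge\dots\ge s_n(A)$. We write $\|A\|_{(R)}=\sum_{i\le R}s_i(A)$ and $\|A\|_{S_p}=(\sum_is_i(A)^p)^{1/p}$. Thus $\|A\|_{(0)}=0$, $\|A\|_{(1)}=\|A\|_{\rm op}$, $\|A\|_{(n)}=\|A\|_*$, and $\|A\|_{(R)}\le\sqrt R\|A\|_{\rm F}$. For a compact SVD $A=U\Sigma V^\top$, let $\mathrm{LMO}(A)=-UV^\top$. The symbols $c$ and $c'$ denote positive absolute constants that may change between occurrences.

## 3 Multiscale Subspace-Compressed Muon

### 3.1 Algorithm Description

The method uses the constants $\Delta,L,\overline L,\sigma,\alpha_{\rm a}$ of Section 3.2. Let $J$ be the smallest positive integer such that

$$
(1-\alpha_{\rm a})^{J/2}\le\frac1{10(\sqrt N+\sqrt n\,\overline L/L)}.\tag{2}
$$

Then $J\le1+2\alpha_{\rm a}^{-1}\log\big(10(\sqrt N+\sqrt n\,\overline L/L)\big)$, and $J=1$ without compression. The batch sizes and threshold multipliers are

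$$
b_0=T\left\lceil J+\frac\sigma T\sqrt{\frac K{N\Delta L}}\right\rceil,\qquad b_i=2^ib_0,\qquad a_d=8-6\cdot2^{-d/2}.
$$

An *attempt* with top level $I$ uses, for $0\le i\le I$, the thresholds and ranks

$$
\theta_i=\sqrt{\frac{\Delta L\,b_i}{b_I}},\qquad
R_i=\min\left\{n,\ \frac{rb_i}T,\ \left\lfloor\frac{Nb_i\theta_i^2}{24\sigma^2}\right\rfloor\right\}.\tag{3}
$$

The last entry is omitted when $\sigma=0$.

**Algorithm 1: One attempt of MSC-Muon with top level $I$**

1. Set $X\leftarrow X^0$, $C_j\leftarrow\nabla f_j(X^0)$ and $i\leftarrow0$.
2. **Sample.** Hold $X$ fixed for $b_i$ iterations. Worker $j$ averages its $b_i$ fresh stochastic gradients into $M_j$.
3. **Send.** In each of the next $J$ periods, worker $j$ sends $\mathcal C_{\rm a}(M_j-C_j)$ and adds it to $C_j$. The server maintains $C=\frac1N\sum_jC_j$.
4. **Test.** Look for a level $l\le i$ with $\|C\|_{(R_l)}>a_{i-l}\theta_l$.
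   - If there is none and $i=I$, accept $X$ and stop.
   - If there is none and $i<I$, increase $i$ by one and go to step 2.
   - Otherwise take the largest such $l$ and continue.
5. **Move.** Split the leading $R_l$ singular pairs of $C$ into $\lceil R_l/r\rceil$ groups of size at most $r$. For each group $(Q_L,Q_R)$, perform $T$ iterations of
$$X\leftarrow X+\frac{\theta_l}{LT}\,Q_L\,\mathrm{LMO}(Q_L^\top CQ_R)\,Q_R^\top.$$
Then set $i\leftarrow0$ and go to step 2.

To respect the budget $K$, let $I_0$ be the largest $I\ge0$ with $192b_I\le K$, or $-1$ if there is none. MSC-Muon runs attempts with $I=I_0,I_0-1,\dots,0$, allowing each $96b_I$ iterations. Once a point is accepted, the model stays there. If no point is accepted, the model returns to $X^0$. The attempts use fewer than $K$ iterations in total, and resets need no worker messages.

### 3.2 Convergence Analysis

We keep the assumptions of Anonymous (2026), except that no compressor for projected messages is needed.

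**Assumption 1 (Lower Boundedness).** The value $f^\star=\inf f$ is finite, and $f(X^0)-f^\star\le\Delta$ with $\Delta>0$.

**Assumption 2 (Smoothness).** For some $L>0$ and all $X,Y$, we have $\|\nabla f(X)-\nabla f(Y)\|_*\le L\|X-Y\|_{\rm op}$. Each $f_j$ obeys the same inequality with constant $L_j$. We write $\overline L=\frac1N\sum_jL_j$.

**Assumption 3 (Stochastic Gradients).** Worker $j$ has an oracle $g_j$ with $\mathbb Eg_j(X;\xi)=\nabla f_j(X)$ and $\mathbb E\|g_j(X;\xi)-\nabla f_j(X)\|_{\rm F}^2\le\sigma^2$. Samples are independent across workers and iterations.

**Assumption 4 (Contractive Compressor).** For some $\alpha_{\rm a}\in(0,1]$ and all $A$, we have $\mathbb E\|\mathcal C_{\rm a}(A)-A\|_{\rm F}^2\le(1-\alpha_{\rm a})\|A\|_{\rm F}^2$. Every call uses fresh randomness.

**Theorem 1 (Convergence of MSC-Muon).** *Let Assumptions 1–4 hold, and let $1\le r\le n$ and $T,K\ge1$. Define*

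$$
\varepsilon_R=\min\left\{\sqrt{\Delta L},\ \left(\frac{R\,\Delta L\sigma^2}{NK}\right)^{1/4}+\left(\frac{\Delta L\,T\,(R/r+J)}K\right)^{1/2}\right\}.\tag{4}
$$

*There is an absolute constant $c_\star$ such that the last iterate of MSC-Muon satisfies*

$$
\mathbb E\left[\max_{1\le R\le n}\frac{\|\nabla f(X^K)\|_{(R)}^2}{\varepsilon_R^2}\right]\le c_\star.\tag{5}
$$

**Corollary 1 (Convergence Rates).** *Let $\delta=(\Delta L\sigma^2/(NK))^{1/4}$.*

*(a) There is a random variable $\Xi$ with $\mathbb E\Xi^2\le c_\star$ such that, for all $i\le n$,*

$$
s_i(\nabla f(X^K))\le\Xi\left[\frac\delta{i^{3/4}}+\sqrt{\frac{\Delta LT}K}\left(\frac1{\sqrt{ri}}+\frac{\sqrt J}i\right)\right].
$$

*(b) For $0<\varepsilon\le\sqrt{\Delta L}$, the guarantee $\mathbb E\|\nabla f(X^K)\|_*\le\varepsilon$ holds with*

$$
K=\mathcal O\!\left(\frac{n\Delta L\sigma^2}{N\varepsilon^4}+\frac{\Delta L\,T}{\varepsilon^2}\Big(\frac nr+J\Big)\right).\tag{6}
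$$

*(c) For $p\ge1$, we have $\mathbb E\|\nabla f(X^K)\|_{S_p}\le c_ph_p(n)\delta+\mathcal O(K^{-1/2})$. Here $c_p$ depends only on $p$, the remainder depends on the problem parameters as in (a), and*

$$
h_p(n)=\begin{cases}n^{1/p-3/4},&1\le p<4/3,\\(\log2n)^{3/4},&p=4/3,\\1,&p>4/3.\end{cases}
$$

**Discussion.** Table 1 compares the leading terms. Spectral smoothness implies smoothness with the same constant in every dual pair of Schatten norms. The general-norm analysis of Kovalev (2025) therefore applies, with the noise multiplied by $n^{1/p-1/2}$. At $p=4/3$ its coefficient is $\sqrt n$, while ours is $\log^3(2n)$.

Table 1: Order of the coefficient of $\Delta L\sigma^2/(N\varepsilon^4)$ in the iteration bound. The first three rows convert each method's guarantee by norm comparison.

| Method | Nuclear | Schatten-$p$, $1<p<2$, $p\ne4/3$ | Frobenius |
|---|---|---|---|
| AdaSC-Muon | $n^4/r^3$ | $n^4/r^3$ | $n^4/r^3$ |
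| Muon, normalized EF21-Muon | $n$ | $n$ | $n$ |
| SGD (Ghadimi & Lan, 2013) | $n^2$ | $n^{4/p-2}$ | $1$ |
| A separate LMO method for each norm | $n$ | $n^{2/p-1}$ | $1$ |
| **MSC-Muon, one run** | $n$ | $n^{\max\{4/p-3,0\}}$ | $1$ |
| Lower bound (Theorem 2) | $n$ | $n^{\max\{4/p-3,0\}}$ | $1$ |

The lower-order terms also improve. For $\alpha_{\rm a}\le1/2$, the AdaSC-Muon bound contains a term of order $n^2T\Delta\overline L/(r\alpha_{\rm a}\varepsilon^2)$. In (6), the costs of rank and compression add, and $\overline L$ enters only through a logarithm. Our guarantee concerns the last iterate, whereas (1) concerns a uniformly drawn iterate. We do not bound the trajectory average.

**Proof sketch.** A move triggered by the newest level $l=i$ lowers $f$ by about $\Delta b_i/b_I$. This pays for all samples drawn since the previous move. A move triggered by an older level gains less. However, that level passed the preceding test at a lower threshold, so one of the last two estimates must have been inaccurate. We charge such moves to a weighted sum of squared estimation errors. The expectation of this sum is a small fraction of the expected sample count and can be absorbed. The argument needs no union bound over ranks or tests. Appendix A gives the full proof.

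### 3.3 Communication Complexity

Let $\ell_0$ and $\ell_{\rm a}$ be the bit lengths of the initial message and of one correction.

**Proposition 1 (Uplink cost).** *For $\sigma>0$, each worker sends at most*

$$
\ell_0+\ell_{\rm a}\min\big\{K/T,\ J\sqrt{N\Delta LK}/\sigma\big\}
$$

*bits. With all other parameters fixed and $\varepsilon$ sufficiently small, nuclear accuracy $\varepsilon$ costs $\ell_0+\mathcal O(\ell_{\rm a}J\sqrt n\,\Delta L/\varepsilon^2)$ bits.*

The fixed-period bounds in Proposition 1 of Anonymous (2026) grow as $\varepsilon^{-4}$. The exponent $-2$ is the familiar benefit of batching, and here it is compatible with the whole spectral guarantee (5).

## 4 Lower Bounds

An *$(r,T)$-subspace method* starts at $X^0=0$ and receives the exact local gradients in round $0$. In round $k\ge1$, it receives one uncompressed stochastic gradient per worker at $X^k$. After rounds $0,T,2T,\dots$, it may select a subspace of $\mathbb R^m$ of dimension at most $r$. The columns of $X^{k+1}$ must lie in the sum of the subspaces selected so far. Randomization, memory and computation are unrestricted. The class contains AdaSC-Muon and MSC-Muon, and it contains Muon and SGD when $(r,T)=(n,1)$.

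**Theorem 2 (Optimality at every scale).** *Fix $\Delta,L>0$, $\sigma\ge0$, $N,T,K\ge1$ and $1\le r,R\le n$. Let $\varepsilon_R^\circ$ be (4) with $J=1$. If $m$ is sufficiently large, then every $(r,T)$-subspace method has an instance satisfying Assumptions 1–3, with $f_j=f$, on which*

$$
\mathbb E\min_{0\le k\le K}\|\nabla f(X^k)\|_{(R)}\ge c\,\varepsilon_R^\circ.
$$

Without compression, one run of MSC-Muon is thus minimax optimal in every Ky Fan norm, up to an absolute constant. It is also within $\mathcal O(\log2n)$ of optimal in every unitarily invariant norm (Appendix B). With any contractive compressor, its $K^{-1/4}$ term remains optimal.

**Theorem 3 (Tightness for AdaSC-Muon).** *Fix $r\le n/2$, $N\ge1$ and $\Delta,L,\sigma>0$. For all sufficiently large $K$, there is an $m$ with the following property. For every step size $\eta>0$ and momentum parameter $\beta\in(0,1]$, there is an instance satisfying Assumptions 1–3, with $f_j=f$, on which AdaSC-Muon with $T=1$ and identity compressors obeys*

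$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(X^k)\|_*\ge c\left(\frac{n^4\Delta L\sigma^2}{r^3NK}\right)^{1/4}.
$$

Improving the order of (1) therefore requires changing the update or the output rule.

## 5 Conclusion

Under the assumptions of AdaSC-Muon, rank-$r$ updates and periodic compressed messages suffice to bound the $i$th singular value of the gradient by $\mathcal O(i^{-3/4}\delta)$ to leading order. The resulting stochastic rate is optimal in every Ky Fan norm and in every Schatten norm with $p\ne4/3$.

A logarithmic gap remains at $p=4/3$, and we do not prove that the dependence on $J$ is optimal. The lower bounds use tall matrices and general unbiased oracles. MSC-Muon requires the problem constants, and the constant $c_\star$ in our proof is large. We make no claim about its empirical performance.

## Appendix

## A Proof of Theorem 1

We first study one attempt without its time limit. Number its tests $t=1,2,\dots$, and let $\tau\le\infty$ be the accepting test. At test $t$, denote the batch size by $B_t$, the model by $Y_t$, and the server estimate by $C_t$. Define

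$$
v=\max\left\{\frac{24\sigma^2}N,\frac{b_0\theta_0^2}n\right\},\quad
E_t=C_t-\nabla f(Y_t),\quad
\zeta_t=\sqrt{\frac{B_t}v}\,\|E_t\|_{\rm F},\quad w_t=B_t\zeta_t^2.
$$

By (3), $R_lv\le b_l\theta_l^2$. Hence, if test $t$ has level $i\ge l$,

$$
\|E_t\|_{(R_l)}\le\sqrt{R_l}\,\|E_t\|_{\rm F}\le2^{-(i-l)/2}\theta_l\zeta_t.\tag{A.1}
$$

Fix an integer $u\ge1$. Until stated otherwise, sums run over $t\le\min\{u,\tau\}$. Put $S=\sum_tB_t$ and $W=\sum_tw_t$.

**Sampling and compression errors.** We show that

$$
\mathbb EW\le\mathbb ES/6.\tag{A.2}
$$

For a random sequence of matrices, define the seminorm $[A_t]=(\mathbb E\sum_tB_t^2\|A_t\|_{\rm F}^2)^{1/2}$. Let $s=(\mathbb ES)^{1/2}$, and set

$$
Z_{j,t}=M_{j,t}-\nabla f_j(Y_t),\qquad e_{j,t}=C_{j,t}-M_{j,t},
$$

with $Z_{j,0}=e_{j,0}=0$ and $Y_0=X^0$. All their second moments are finite by induction on $t\le u$.

The batch size $B_t$, the point $Y_t$ and the event $\{t\le\tau\}$ are determined before the samples of test $t$ are drawn. Assumption 3 therefore gives

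$$
[Z_{j,t}]\le\sigma s,\qquad\Big[\frac1N\sum_jZ_{j,t}\Big]\le\frac{\sigma s}{\sqrt N}\le s\sqrt{v/24}.
$$

Let $\rho=(1-\alpha_{\rm a})^{J/2}$. Applying Assumption 4 conditionally $J$ times gives $[e_{j,t}]\le\rho[M_{j,t}-C_{j,t-1}]$, where

$$
M_{j,t}-C_{j,t-1}=Z_{j,t}-Z_{j,t-1}-e_{j,t-1}+\nabla f_j(Y_t)-\nabla f_j(Y_{t-1}).
$$

Since $B_t\le2B_{t-1}$ for $t\ge2$, we have $[Z_{j,t-1}]\le2\sigma s$ and $[e_{j,t-1}]\le2[e_{j,t}]$.

If the model moved after test $t-1$, then $B_t=b_0$. The move had spectral norm at most $\theta_l/L$ for some $l$ with $b_l\le B_{t-1}$. Using $\theta_l^2=\theta_0^2b_l/b_0$, we obtain in every case

$$
B_t^2\|\nabla f_j(Y_t)-\nabla f_j(Y_{t-1})\|_{\rm F}^2\le(L_j/L)^2b_0\theta_0^2B_{t-1}\qquad(t\ge2).
$$

Consequently,

$$
[e_{j,t}]\le\rho\Big(3\sigma s+2[e_{j,t}]+(L_j/L)\theta_0\sqrt{b_0}\,s\Big).
$$

Now $\rho\le1/4$, $3\sigma\le\sqrt{Nv}$ and $\theta_0\sqrt{b_0}\le\sqrt{nv}$. Rearranging, averaging over workers and applying (2) gives

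$$
\Big[\frac1N\sum_je_{j,t}\Big]\le2\rho\big(\sqrt N+\sqrt n\,\overline L/L\big)s\sqrt v\le\frac{s\sqrt v}5\le s\sqrt{v/24}.
$$

Thus $[E_t]^2\le vs^2/6$, which is (A.2).

**Descent inequality.** Suppose test $t$ has level $i$ and triggers a move at level $l$. The whole move equals $(\theta_l/L)O$, where

$$
\|O\|_{\rm op}\le1,\qquad\|O\|_{\rm F}\le\sqrt{R_l},\qquad\langle C_t,O\rangle=-\|C_t\|_{(R_l)}.
$$

Let $D_t$ be the resulting decrease in $f$. Smoothness, (A.1) and $a_{i-l}\ge2$ imply

$$
D_t\ge\frac{\theta_l}L\big(\|C_t\|_{(R_l)}-\theta_l\zeta_t\big)-\frac{\theta_l^2}{2L}
\ge\frac{\theta_l^2}L\Big(\frac32-\zeta_t\Big)
\ge\frac{\Delta b_l}{b_I}\Big(1-\frac{\zeta_t^2}2\Big).
$$

Since $b_l\le B_t$, it follows that

$$
b_ID_t/\Delta\ge b_l-w_t/2.\tag{A.3}
$$

**Moves at older levels.** Suppose $d=i-l\ge1$. Test $t-1$ took place at the same point with level $i-1$ and triggered no move. By (A.1),

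$$
(a_d-a_{d-1})\theta_l<\|C_t\|_{(R_l)}-\|C_{t-1}\|_{(R_l)}\le2^{-d/2}\theta_l\big(\zeta_t+\sqrt2\,\zeta_{t-1}\big).
$$

The definition of $a_d$ and the Cauchy–Schwarz inequality give

$$
\sqrt5<6(\sqrt2-1)<\zeta_t+\sqrt2\,\zeta_{t-1}\le\sqrt5\,\big(\zeta_t^2+\zeta_{t-1}^2/2\big)^{1/2}.
$$

Therefore

$$
b_i\le w_t+w_{t-1}.\tag{A.4}
$$

**Length of an attempt.** Divide the tests into stages, ending a stage at each move. By (A.3) and (A.4), a stage ending with a level-$i$ test $t$ satisfies

$$
b_i\le\frac{b_ID_t}\Delta+\frac32\sum_{t'\text{ in the stage}}w_{t'}.
$$

The batches of this stage sum to less than $2b_i$. The batches after the last move sum to less than $2b_I$. Let $Y^+$ be the model after test $\min\{u,\tau\}$ and any move it triggers. The decreases telescope to $f(X^0)-f(Y^+)$, so

$$
S+\frac{2b_I}\Delta\big(f(Y^+)-f^\star\big)\le4b_I+3W.
$$

Taking expectations and using (A.2) gives $\mathbb ES\le8b_I$ and $\mathbb E[f(Y^+)-f^\star]\le2\Delta$.

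Now let $u\to\infty$. Monotone convergence shows that $\tau<\infty$ almost surely. Together with Fatou's lemma and $b_I\zeta_\tau^2\le W$, it yields

$$
\mathbb ES\le8b_I,\qquad\mathbb E\zeta_\tau^2\le4/3,\qquad\mathbb E[f(Y_\tau)-f^\star]\le2\Delta.\tag{A.5}
$$

A level-$i$ test uses $b_i+JT\le2b_i$ iterations, and its move uses $T\lceil R_l/r\rceil\le b_l\le b_i$. The attempt therefore lasts at most $3S$ iterations. By Markov's inequality, it exceeds $96b_I$ iterations with probability at most $1/4$.

**Accuracy of the accepted point.** Define $Z\ge0$ by

$$
Z^2=(8+\zeta_\tau)^2+2(f(Y_\tau)-f^\star)/\Delta.
$$

By (A.5), $\mathbb EZ^2\le88$. Given $R$, let $l$ be the first level with $R_l\ge R$, or let $l=I$ if there is none. Then

$$
\|\nabla f(Y_\tau)\|_{(R)}\le Z\theta_l.\tag{A.6}
$$

In the first case, this follows from the accepting test, $a_d\le8$ and (A.1). In the second, it follows from $\theta_I^2=\Delta L$ and the smoothness inequality $\|\nabla f\|_*^2\le2L(f-f^\star)$.

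Let $\tilde\varepsilon_R$ be the second entry of the minimum in (4), and put $\Lambda=K/b_I\ge1$. Since $b_0\le2JT+\sigma\sqrt{K/(N\Delta L)}$,

$$
\Delta Lb_0/K\le2\tilde\varepsilon_R^2.\tag{A.7}
$$

In particular, $\theta_0^2\le2\Lambda\tilde\varepsilon_R^2$. If a level $h$ has $R_h<R$, then (3) leaves two possibilities:

- $b_h<TR/r$, which gives $\theta_h^2\le\Lambda\tilde\varepsilon_R^2$.
- $b_h\theta_h^2<24R\sigma^2/N$, which gives $\theta_h^4\le24\Lambda\tilde\varepsilon_R^4$ and hence $\theta_h^2\le5\Lambda\tilde\varepsilon_R^2$.

Apply this with $h=l-1$ when the first level with $R_l\ge R$ is positive, and with $h=I$ when there is no such level. Since also $\theta_l^2\le\Delta L$, we have $\theta_l^2\le10\Lambda\varepsilon_R^2$ in all cases. Thus (A.6) gives

$$
\mathbb E\max_R\frac{\|\nabla f(Y_\tau)\|_{(R)}^2}{\varepsilon_R^2}\le\frac{880K}{b_I}.\tag{A.8}
$$

**Combining the attempts.** Each attempt starts from the initial state with fresh randomness. The attempt with $I=I_0-h$ is reached with probability at most $4^{-h}$, and it has $K/b_I<384\cdot2^h$. By (A.8), accepted points contribute at most $880\cdot384\sum_{h\ge0}2^{-h}$ to (5).

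With probability at most $4^{-(I_0+1)}$, no point is accepted and $X^K=X^0$. We have $\|\nabla f(X^0)\|_*^2\le2\Delta L$. By (A.7), the maximum in (5) is then at most $2\max\{1,2K/b_0\}\le768\cdot2^{I_0+1}$. This event contributes at most $768$, which completes the proof. ∎

## B Proof of Corollary 1

Let $G=\nabla f(X^K)$ and $\Xi=\max_R\|G\|_{(R)}/\varepsilon_R$. Then $s_i(G)\le\|G\|_{(i)}/i\le\Xi\varepsilon_i/i$, which proves (a). Taking $R=n$ and solving $\sqrt{c_\star}\,\varepsilon_n\le\varepsilon$ proves (b). For (c), take the $\ell_p$ norm in (a) and use $(\sum_{i\le n}i^{-3p/4})^{1/p}\le c_ph_p(n)$. ∎

**Other unitarily invariant norms.** Let $\|\cdot\|$ be such a norm, and let $\pi_R$ be its value on a rank-$R$ partial isometry. Splitting the SVD of $G$ into dyadic blocks gives

$$
\|G\|\le\Xi\,(1+\log_2n)\max_R\frac{\pi_R\varepsilon_R}R.
$$

Conversely, Ky Fan's dominance theorem states that domination in all Ky Fan norms implies domination in every unitarily invariant norm. It gives $\|A\|\ge\pi_R\|A\|_{(R)}/R$ for every $A$. Theorem 2 therefore implies a worst-case error of at least $c\max_R\pi_R\varepsilon_R^\circ/R$. For Schatten norms, the choices $R=1$ and $R=n$ give the last row of Table 1.

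## C Proof of Proposition 1

Each group of at most $J$ corrections follows at least $b_0$ sampling iterations of its own. A worker therefore sends at most $JK/b_0$ corrections. The first claim follows from $b_0\ge\max\{JT,\sigma\sqrt{K/(N\Delta L)}\}$. For small $\varepsilon$, the first term of (6) dominates, and substituting it for $K$ gives the second claim. ∎

## D Proof of Theorem 2

Notation introduced in this appendix and the next is local.

**The objective.** Take $m\ge Dd$, with $D$ and $d$ chosen below. Let $X_1,\dots,X_D\in\mathbb R^{d\times R}$ be disjoint row blocks of the first $R$ columns of $X$. Choose targets $S_i\in\mathbb R^{d\times R}$ with $S_i^\top S_i=4I$. Set

$$
A_i=X_i-S_i,\qquad z_i=\frac1R\operatorname{tr}(I+A_i^\top A_i)^{-1},\qquad z_0=1.
$$

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,3/4]$ and $1$ on $[7/8,\infty)$. For a small absolute constant $\vartheta>0$, define

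$$
F(X)=\frac\vartheta{2R}\sum_{i=1}^D\|X_i\|_{\rm F}^2-\sum_{i=1}^D\chi(z_{i-1})z_i.
$$

Then $F(0)\le0$ and $F\ge-D$.

**Smoothness.** Write $V=(I+A^\top A)^{-1}$. The gradient of $\operatorname{tr}V$ is $-2AV^2$, which has spectral norm at most one. With $Q=H^\top A+A^\top H$, the second derivative along $H$ is

$$
2\operatorname{tr}(VQVQV)-2\operatorname{tr}(VH^\top HV).
$$

Its absolute value is at most $8\|H\|_{\rm F}^2$, because $\|V\|_{\rm op}\le1$ and $\|AV^{1/2}\|_{\rm op}\le1$.

Each block appears in at most two terms of the chain. Hence $|\nabla^2F[H,H]|\le\ell\sum_i\|H_i\|_{\rm F}^2/R$ for an absolute constant $\ell$. The Hessian is symmetric and $\sum_i\|H_i\|_{\rm F}^2\le R\|H\|_{\rm op}^2$, so

$$
|\nabla^2F[H,H']|\le\ell\|H\|_{\rm op}\|H'\|_{\rm op}.
$$

Thus $F$ satisfies Assumption 2 with constant $\ell$.

**Large gradients.** Suppose $z_D\le7/8$, and let $i$ be the first index with $z_i\le7/8$. Then $\chi(z_{i-1})=1$, and

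$$
R\nabla_{X_i}F=\vartheta S_i+\big[\vartheta A_i+2\kappa A_i(I+A_i^\top A_i)^{-2}\big]
$$

for a scalar $\kappa\ge1$. The average of $s^2/(1+s^2)$ over the singular values of $A_i$ is at least $1/8$. At least $R/16$ of these singular values therefore satisfy $s\ge1/4$. For each of them, the bracket has a singular value at least

$$
\vartheta s+\frac2{289s^3}\ge\frac{\vartheta^{3/4}}{150}.
$$

For sufficiently small $\vartheta$, it follows that

$$
\|\nabla F(X)\|_{(R)}=\|\nabla F(X)\|_*\ge c_0:=\vartheta^{3/4}/2400-2\vartheta>0.\tag{D.1}
$$

**The oracle and scaling.** Let $G_i=-\nabla[\chi(z_{i-1})z_i]$, $G_{D+1}=0$, and $i(X)=\max\{i\ge0:z_i>3/4\}$. Then $\|G_i\|_{\rm F}\le c'/\sqrt R$, and $G_i=0$ for $i>i(X)+1$. Each worker returns

$$
\nabla F(X)+(\xi/p-1)G_{i(X)+1}(X),\qquad\xi\sim\mathrm{Bernoulli}(p).
$$

For $\varepsilon\le c\sqrt{\Delta L}$, set

$$
\lambda=\frac{2\ell\varepsilon}{c_0L},\qquad f(X)=\frac{L\lambda^2}\ell F(X/\lambda),\qquad D=\left\lfloor\frac{\ell\Delta}{L\lambda^2}\right\rfloor,
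$$

and scale the oracle accordingly. Take $p=\min\{1,c'\varepsilon^2/(R\sigma^2)\}$ with $c'$ large enough, and $p=1$ if $\sigma=0$. Assumptions 1–3 then hold, and $D-2\ge c\Delta L/\varepsilon^2$. The bound in (D.1) becomes $2\varepsilon$. We continue in the unscaled coordinates.

**Disclosure of the targets.** Draw the matrices $S_i/2$ independently and uniformly among isometries. Consider an auxiliary run in which $S_i$ is disclosed in round $t_i$. Set $t_1=0$; the gradient at zero depends only on $S_1$.

When $S_1,\dots,S_h$ have been disclosed, let $\tilde\imath=\max\{i\le h:z_i>3/4\}$. The auxiliary oracle returns the gradient of the quadratic term plus

$$
\sum_{i\le\tilde\imath}G_i+(\xi/p)G_{\tilde\imath+1}.
$$

It discloses $S_{h+1}$ if $\tilde\imath=h<D$ and some worker has $\xi=1$. Its answers thus depend only on disclosed targets.

Let $P_{i,k}$ project onto the restriction to row block $i$ of the sum of the subspaces selected before round $k$. For $k\le K$, its rank is at most $rK$. The event $\{t_i\ge k\}$, and $P_{i,k}$ on that event, are determined without $S_i$. Markov's inequality applied to $\|P_{i,k}S_i\|_{\rm F}^2$ gives

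$$
\Pr\big(t_i\ge k,\ \|P_{i,k}S_i\|_{\rm op}>1\big)\le4RrK/d.
$$

Take $d\ge16RrK^2D$. With probability at least $3/4$, we have $\|P_{i,k}S_i\|_{\rm op}\le1$ for all $i$ and all $k\le\min\{t_i,K\}$. Call this event $\mathcal G$.

On $\mathcal G$, for such $k$ and every vector $x$,

$$
\|A_ix\|\ge\|(I-P_{i,k})S_ix\|\ge\|x\|.
$$

Hence $z_i(X^k)\le1/2$ for undisclosed targets. By induction on $k$, the auxiliary run and the true run coincide on $\mathcal G$.

**The cost of disclosure.** Suppose $t_{i+1}\le K$, and let $q$ subspaces be selected after rounds $t_i,\dots,t_{i+1}-1$. In round $t_{i+1}$, the matrix $(I-P_{i,t_i})X_i$ has rank at most $rq$. On $\mathcal G$, the inequality $\|A_ix\|\ge\|x\|$ holds on its kernel. Hence $z_i\le1/2+rq/(2R)$.

Disclosure requires $z_i>3/4$, so $q\ge q_0:=\max\{1,R/(2r)\}$. On $\mathcal G$, the event $t_D\le K$ therefore implies $\lceil K/T\rceil\ge(D-1)q_0$, and hence $K>(D-2)q_0T$.

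Every disclosure after the first also requires a successful coin. Markov's inequality gives $\Pr(t_D\le K)\le KNp/(D-1)$.

Choose $\varepsilon=c\,\varepsilon_R^\circ$ with $c$ sufficiently small. According to which summand in (4) is larger, either $KNp\le(D-1)/4$ or $K\le(D-2)q_0T$. In both cases, $\mathcal G\cap\{t_D>K\}$ has probability at least $1/2$. On this event, $\|\nabla f(X^k)\|_{(R)}\ge2\varepsilon$ for all $k\le K$. Averaging over the targets yields a fixed instance with the stated bound. ∎

## E Proof of Theorem 3

With $T=1$ and identity compressors, AdaSC-Muon forms

$$
M^0=\nabla f(X^0),\qquad M^k=(1-\beta)M^{k-1}+\frac\beta N\sum_jg_j(X^k;\xi_j^k).
$$

It then subtracts $\eta$ times the polar factor of a best rank-$r$ approximation of $M^k$. We take $X^0=0$.

**Reduction to two blocks.** Let $n'=n-r\ge r$. For $x=(x_0,\dots,x_{K-1})\in(\mathbb R^N)^K$ and $y\in\mathbb R$, define

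$$
\mathcal A(x,y)=\operatorname{blockdiag}\big(x\otimes I_r/r,\ yI_{n'}/n'\big),\qquad f(X)=\varphi(\mathcal A^*X).
$$

Since $\|\mathcal A(x,y)\|_*=\|x\|+|y|$, Assumption 2 holds whenever $\nabla\varphi$ is $L/2$-Lipschitz in the Euclidean norm.

All noise will lie in the range of $\mathcal A$, so $M^k=\mathcal A(\mu^k,\nu^k)$. In the coordinates $(x,y)=\mathcal A^*X$, the update is as follows.

- If $\|\mu\|/r>|\nu|/n'$, only $x$ changes, by $-\eta\mu/\|\mu\|$.
- If $\|\mu\|/r<|\nu|/n'$, only $y$ changes, by $-(\eta r/n')\operatorname{sign}\nu$.

A *kick in group $i$* means that worker $j$ adds an independent random sign times $\sigma\sqrt r$ to coordinate $j$ of $\nabla_{x_i}\varphi$. The corresponding matrix noise has Frobenius norm $\sigma$. The averaged vector has norm $\bar\sigma=\sigma\sqrt{r/N}$.

For a small absolute constant $c_1$, put

$$
\lambda=\sqrt{\frac{\Delta L}{\bar\sigma^2K}},\qquad e=c_1\bar\sigma\sqrt\lambda,\qquad G=\frac{en'}r\ge\frac{c_1}2\left(\frac{n^4\Delta L\sigma^2}{r^3NK}\right)^{1/4}.
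$$

All three tend to zero as $K$ grows. It suffices to make $|\partial_y\varphi|=G$ at a quarter of the iterates. The thresholds on $K$ below do not depend on $\eta$ or $\beta$.

**Case 1: $\eta eK\le\Delta/2$.** Use no noise, and let $\varphi$ depend only on $y$. Its derivative equals $-G$ up to $y=K\eta r/n'$, then rises with slope $L/2$ to zero and stays there. The initial gap is $\eta eK+G^2/L\le\Delta$. Every iterate has $\partial_y\varphi=-G$.

**Case 2: $\beta\ge\lambda$.** Take

$$
\varphi=\frac1L\big(2e-Lx_{0,1}/2\big)_+^2+\frac1L\big(G-Ly/2\big)_+^2,
$$

whose initial gap is at most $\Delta$ for large $K$. The oracle kicks the first group $i\ge1$ with $x_i=0$, if there is one. As long as only $x$ has moved, round $k$ kicks group $k$, and

$$
\|\mu^k\|^2\ge4e^2(1-\beta)^{2k}+\frac{\beta\bar\sigma^2}{2-\beta}\big(1-(1-\beta)^{2k}\big)\ge4e^2,
$$

provided $8c_1^2\le1$. Meanwhile $|\nu^k|/n'=e/r$. By induction, $y$ never moves and $\partial_y\varphi=-G$ throughout.

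**Case 3: $\beta<\lambda$ and $\eta eK>\Delta/2$.** Noise will first drive the iterates uphill in $x$. They will then spend the rest of the run descending in $y$. The case assumption gives

$$
\bar\sigma\lambda^{3/2}/\eta<2c_1L.\tag{E.1}
$$

*The momentum profile.* Assume $\lambda\le1/2$. Let $P=\lfloor K/4\rfloor$ and $w=(1-\beta)(1-\lambda)$. For $t\ge0$, define

$$
p_t=(1+\lambda t)w^t,\qquad q_t=\frac{\lambda^2t\,w^t}{1-\lambda}.
$$

Direct calculation, using $1-w\le2\lambda$, gives

$$
p_{t+1}=(1-\beta)p_t-q_{t+1},\qquad|q_{t+1}-q_t|\le4\lambda^2p_t,\qquad q_t\le2\lambda p_t.\tag{E.2}
$$

For $1\le k<2P$, let $v_k=(\sum_{i=1}^{\min\{k,P\}}p_{k-i}^2)^{1/2}$. Then $v_k\le c'/\sqrt\lambda$. Moreover,

$$
v_{2P-1}\le\sqrt P\,(1+2\lambda P)\exp(-\lambda(P-1)),\tag{E.3}
$$

which decays faster than any power of $K$.

*The uphill part.* For $1\le i\le P$ and $i\le k\le2P$, put $\varrho_{i,k}=\eta\sum_{l=i}^{k-1}p_{l-i}/v_l$. Define $\phi_i(0)=0$, and let $\phi_i'$ be continuous and piecewise linear with these knots:

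$$
\phi_i'(\varrho_{i,k})=\bar\sigma q_{k-i}\quad(k<2P),\qquad\phi_i'=0\ \text{ on }[\varrho_{i,2P},\infty).
$$

By (E.2), every slope except the last has magnitude at most $4\bar\sigma\lambda^2v_k/\eta$. The last has magnitude at most $2\bar\sigma\lambda v_{2P-1}/\eta$. By (E.1) and (E.3), all slopes are at most $c'c_1L$ in magnitude. Since $\phi_i'(0)=0$, the nonnegative function $h(x)=\sum_{i=1}^P\phi_i(\|x_i\|)$ has a $c'c_1L$-Lipschitz gradient.

For $t\le1/\lambda$ we have $w^t\ge1/16$, and $1/\lambda\le P-1$ for large $K$. Integrating $\phi_i'$ gives

$$
\phi_i(\varrho_{i,2P})\ge\sum_{1\le t\le1/\lambda}\frac{\bar\sigma q_t}2\,\frac{\eta p_t}{v_{i+t}}\ge c\,\eta\bar\sigma\sqrt\lambda.
$$

For $c_1$ small enough, it follows that

$$
\sum_{i=1}^P\phi_i(\varrho_{i,2P})\ge2\eta eK.\tag{E.4}
$$

*The full objective.* Let $\psi$ be even, with $\psi(0)=0$ and $\psi'(y)=\min\{c_1Ly,G\}$ for $y\ge0$. Fix a nonnegative $C^2$ function $\omega$ with $\omega(t)=1-t$ on $[0,1/2]$ and $\omega=0$ on $[1,\infty)$. Set

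$$
\varphi=U\,\omega(\psi(y)/U),\qquad U=\Delta+h(x).
$$

Then $\varphi\ge0$ and $\varphi(0)=\Delta$.

As a function of $(U,\psi)$, this expression has bounded first derivatives. Its second derivatives are $\mathcal O(1/U)$ and vanish when $\psi\ge U$. Nonnegativity and smoothness give $\|\nabla h\|^2\le c'c_1Lh$ and $(\psi')^2\le2c_1L\psi$. The chain rule along line segments now shows that $\nabla\varphi$ is $c'c_1L$-Lipschitz. We fix $c_1$ so that this constant is at most $L/2$.

*The oracle.* The numbers $\varrho_k=(\sum_{i\le\min\{k,P\}}\varrho_{i,k}^2)^{1/2}$ increase strictly for $1\le k\le2P$. At points with $y=0$ and $\|x\|=\varrho_k$, the oracle kicks group $k$ if $k\le P$. If $k=2P$, worker 1 adds a random sign times $\sigma\sqrt{n'}$ to $\partial_y\varphi$. The oracle is exact elsewhere, so Assumption 3 holds.

*The trajectory.* The initial gradient vanishes, so $X^1=0$. Write the averaged kick in group $i$ as $-\bar\sigma u_i$, where $\|u_i\|=1$. Induction using the first identity in (E.2) gives

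$$
x_i^k=\varrho_{i,k}u_i,\qquad\mu_i^k=-\beta\bar\sigma p_{k-i}u_i\qquad(1\le i\le\min\{k,P\},\ k<2P),
$$

with all other coordinates zero. In round $2P$, we have $\nabla h=0$, and $h\ge2\eta eK$ by (E.4). For large $K$, (E.3) gives

$$
\frac{\|\mu^{2P}\|}r\le\frac{\beta\bar\sigma v_{2P-1}}r<\frac{\beta\sigma}{N\sqrt{n'}}=\frac{|\nu^{2P}|}{n'}.
$$

The algorithm therefore moves $y$.

While $x$ stays fixed, $\psi(y)\le G|y|\le\eta eK\le U/2$, so $\nabla\varphi=(0,-\psi'(y))$. The last coordinate has the same sign as $\nu$. In each later round, $\|\mu\|$ is multiplied by $1-\beta$, while $|\nu|$ retains at least that fraction of its value. Hence $x$ stays fixed, and $|y|$ grows by $\eta r/n'$ per iteration.

The slope $|\psi'|$ reaches $G$ within

$$
\left\lceil\frac{G^2}{c_1L\eta e}\right\rceil\le1+\frac{2G^2K}{c_1L\Delta}=o(K)
$$

iterations. At least $K/4$ iterates therefore have $|\partial_y\varphi|=G$. ∎
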